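\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\up}{{\rm upper}}
\newcommand{\low}{{\rm lower}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of strong consistency of the truncated singular value decomposition
in errors-in-variables regression with collinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Aishima on multivariate errors-in-variables regression with collinearity and with some error-free rows: the subspace computed by the truncated singular value decomposition converges, with probability one, to the subspace that carries all solutions of the model. The existing proof establishes a strong law for weighted sums, deduces the limit of the sample Gram matrix, and applies eigenvector perturbation theory. Our proof needs none of these three steps. It compares the residual of the computed subspace with that of the true one, after discarding the last few observations so that the sample size is a perfect square. The only limit theorem used is the ordinary strong law of large numbers. The theorem is obtained under its original assumptions, and the same proof works under weaker ones.
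\end{abstract}

\noindent
{\em Keywords}: Total least squares, singular value decomposition, errors-in-variables, collinearity, strong consistency

\section{Introduction}
This paper concerns the large sample behavior of an overdetermined system $AX\approx B$ in which both $A\in\R^{m\times n}$ and $B\in\R^{m\times\ell}$ are observed with noise. The standard estimator of $X$ is the total least squares (TLS) solution, computed by the singular value decomposition (SVD)~\cite{GV1980}. If the noise-free coefficient matrix has rank $r<n$, the model has a whole set of solutions. That set is encoded by the null space of the noise-free version of $[A\ \ B]$, and the truncated SVD estimates this null space.

Gleser~\cite{Gleser1981} proved strong consistency of TLS for $r=n$, and Park and O'Leary~\cite{Park2011} treated the minimal norm solution for $r<n$. Aishima~\cite[Theorem~4]{Aishima} proved that the entire estimated subspace is strongly consistent, also when the first $k$ rows are known exactly. The errors are only assumed to have finite variance.

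Our contribution is a simpler proof of this last theorem. Let $C_m$ consist of the noisy rows among the first $m$ rows of $[A\ \ B]$, and let $E_m$ be its noise. Let $Z$ and $\bar Z$ be orthonormal bases of the computed and the true subspace. For every $s\le m$,
\begin{align*}
\|C_sZ\|\le\|C_mZ\|\le\|C_m\bar Z\|=\|E_m\bar Z\|
\end{align*}
in the Frobenius norm. The right-hand side is pure noise. Signal and noise interact only on the left-hand side, where we are free to choose $s$. We take the largest perfect square not exceeding $m$. Along the squares, one expectation and the convergence of $\sum_j j^{-2}$ suffice to show that the interaction is negligible.

The ingredients are classical. Passing to the squares is Rajchman's device; see~\cite[\S5.1]{Chung2001}. Filling the gaps of a subsequence by monotonicity is familiar from Etemadi's proof of the strong law~\cite{Etemadi1981}. Vu and Lei~\cite[Lemma~4.2 and Corollary~4.1]{VuLei2013} use a comparison of objective values in place of the Davis--Kahan theorem. Projecting the noise onto the column space of the design is standard in least squares theory; see~\cite{BSW2011} for its use in reduced rank regression. What we add is their combination through the inequalities above, which makes the limit of the sample Gram matrix unnecessary.

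Section~\ref{sec:prev} reviews the earlier results and proofs, and Section~\ref{sec:model} states the model. The proof and its consequences are in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes.

\section{Previous study}\label{sec:prev}
Nothing reviewed in this section is used in our proof. We write $\Ra(\cdot)$ and $\Nu(\cdot)$ for the range and the null space, $\langle M,N\rangle=\tr(M^\top N)$ for the Frobenius inner product, and $\|\cdot\|$ for the Frobenius norm.

\subsection{Full rank case}
Suppose that all rows are noisy, with i.i.d.\ errors of covariance $\sigma^2I$, and that the noise-free coefficient matrix $\bar A$ is such that $m^{-1}\bar A^\top\bar A$ has a positive definite limit. Gleser~\cite[Lemmas~3.1 and~3.3]{Gleser1981} finds the almost sure limit of the normalized Gram matrix of the data and derives strong consistency from it.

Shklyar~\cite{Shklyar2018} allows more general errors and needs no upper bound on $\bar A^\top\bar A$. His proofs combine a law of large numbers for a rescaled Gram matrix with perturbation bounds for generalized eigenvectors. With only second moments, his condition for strong consistency~\cite[Theorem~3.7]{Shklyar2018} is $\sum_m1/\lambda_{\min}(\bar A^\top\bar A)<\infty$, which excludes the linear growth considered here.

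\subsection{Rank deficient case and row constraints}
Consistency of the minimal norm solution under collinearity is in~\cite[Lemma~4.6]{Park2011}. Error-free rows are treated in~\cite{Aishima2022,Aishima2023} when the solution is unique. Theorem~4 of~\cite{Aishima} covers both features and the whole solution set. Its proof, the only one known to us in this generality, has three stages.
\begin{itemize}
\item A strong law for weighted sums is derived from Abel summation and Kolmogorov's variance criterion~\cite[Lemma~2]{Aishima}. The usual proof of that criterion rests on the maximal inequality and Kronecker's lemma.
\item This law and the ordinary strong law give the limit of the projected Gram matrix~\cite[Lemma~3]{Aishima}.
\item The Davis--Kahan theorem~\cite{DK1970} transfers the limit to the eigenvectors~\cite[Lemma~4]{Aishima}.
\end{itemize}
Of these tools, we keep only the ordinary strong law.

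\section{Formulation of the statistical model}\label{sec:model}
The model is that of~\cite{Aishima}. Fix integers $0\le k<r\le n$ and $\ell\ge1$, and put
\begin{align*}
p=n+\ell,\qquad d=p-r.
\end{align*}
The matrix $[\bar A\ \ \bar B]\in\R^{m\times p}$ consists of the first $m$ terms of a fixed nonrandom sequence of rows, and $\bar AX=\bar B$ for some $X\in\R^{n\times\ell}$ independent of $m$. We assume $\rank(\bar A)=r$ for all sufficiently large $m$. The first $k$ rows $[A_1\ \ B_1]$ are observed exactly, and $\rank(A_1)=k$. The other $m-k$ rows form a matrix $\bar C_m$, which is observed as
\begin{align*}
C_m=[A_2\ \ B_2]=\bar C_m+E_m .
\end{align*}
Let the columns of $P\in\R^{p\times(p-k)}$ be an orthonormal basis of $\Nu([A_1\ \ B_1])$, with $P=I_p$ if $k=0$. The following are Assumptions~1 and~5 of~\cite{Aishima}.

\begin{assumption}\label{as:E}
The rows of $E_m$ are the first $m-k$ terms of an i.i.d.\ sequence with mean zero and covariance matrix $\sigma^2I_p$.
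\end{assumption}

\begin{assumption}\label{as:T}
The matrices $\bar T_m:=m^{-1}P^\top\bar C_m^\top\bar C_mP$ converge to a matrix $\bar T$ of rank $r-k$.
\end{assumption}

For large $m$, the null spaces of $[\bar A\ \ \bar B]$ are nested and have the same dimension $d$, so they do not depend on $m$. Let $X_{\min}$ be the minimal norm solution of $\bar AX=\bar B$, and let the columns of $W\in\R^{n\times(n-r)}$ be a basis of $\Nu(\bar A)$. Counting dimensions gives
\begin{align}\label{eq:Y}
\Nu([\bar A\ \ \bar B])=\Ra(\bar Y),\qquad
\bar Y:=\begin{bmatrix}-X_{\min}&W\\ I_\ell&0\end{bmatrix}\in\R^{p\times d}.
\end{align}
This is the subspace to be estimated. The associated constrained TLS problem is
\begin{align}\label{eq:opt}
\min_{X,\Delta A_2,\Delta B_2}\|\Delta A_2\|^2+\|\Delta B_2\|^2
\quad\text{subject to}\quad
\begin{bmatrix}A_1\\A_2+\Delta A_2\end{bmatrix}X=\begin{bmatrix}B_1\\B_2+\Delta B_2\end{bmatrix},\quad
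\rank\begin{bmatrix}A_1\\A_2+\Delta A_2\end{bmatrix}=r.
\end{align}

We quote one result, the strong law of large numbers: if $\xi_1,\xi_2,\ldots$ are i.i.d.\ and $\mathbb{E}|\xi_1|<\infty$, then $m^{-1}\sum_{i\le m}\xi_i\to\mathbb{E}\xi_1$ with probability one. Pairwise independence is enough for this conclusion~\cite[Theorem~1]{Etemadi1981}.

\section{Consistency analysis}\label{sec:main}
We first record that the computed subspace minimizes the residual, and that the noise-free residual controls the distance to the true subspace. The theorem then follows by comparing residuals.

\subsection{Projection algorithm}
Let $\lambda_1\le\cdots\le\lambda_{p-k}$ be the eigenvalues of $G=P^\top C_m^\top C_mP$, and let $v_1,\ldots,v_{p-k}$ be any corresponding orthonormal eigenvectors. The estimator of~\cite[\S4.1]{Aishima} is
\begin{align}\label{eq:Z}
Z=PV,\qquad V=[v_1,\ldots,v_d].
\end{align}
We suppress its dependence on $m$. It belongs to the set
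\begin{align*}
\mathcal{U}=\{U\in\R^{p\times d}\mid U^\top U=I_d,\ \Ra(U)\subset\Ra(P)\},
\end{align*}
and it satisfies Fan's minimum principle~\cite{Fan1949}:
\begin{align}\label{eq:min}
\|C_mZ\|\le\|C_mU\|\qquad(U\in\mathcal{U}).
\end{align}
Indeed, $\|C_mU\|^2=\sum_i\lambda_iw_i$, where the weights $w_i=\|U^\top Pv_i\|^2$ lie in $[0,1]$ and add up to $d$. Such a sum is at least $\lambda_1+\cdots+\lambda_d=\|C_mZ\|^2$.

\subsection{Deterministic analysis without noise}
Let the columns of $\bar Z\in\R^{p\times d}$ be a fixed orthonormal basis of $\Ra(\bar Y)$. By~\eqref{eq:Y}, we have $\bar Z\in\mathcal{U}$ and $\bar C_m\bar Z=0$ for every $m$.

\begin{lemma}\label{lem:design}
Under Assumption~\ref{as:T}, there is $\mu>0$ such that, for all sufficiently large $m$,
\begin{align}\label{eq:design}
\|\bar C_mU\|^2\ge\mu m\,\|UU^\top-\bar Z\bar Z^\top\|^2\qquad(U\in\mathcal{U}).
\end{align}
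\end{lemma}
\begin{proof}
Write $\bar Z=P\bar V$. Since $\bar T\bar V=0$ and $\bar T$ has nullity $d$, we have $\Nu(\bar T)=\Ra(\bar V)$. Write $U-\bar Z\bar Z^\top U=PR$, so that $\bar V^\top R=0$. If $\tau$ is the smallest positive eigenvalue of $\bar T$, then
\begin{align*}
m^{-1}\|\bar C_mU\|^2=\tr(R^\top\bar T_mR)\ge(\tau-\|\bar T_m-\bar T\|)\,\|R\|^2 .
\end{align*}
As $2\|R\|^2=2d-2\|\bar Z^\top U\|^2=\|UU^\top-\bar Z\bar Z^\top\|^2$, we can take $\mu=\tau/4$.
\end{proof}

\subsection{Statistical analysis for noisy data}
The conclusion of~\cite[Theorem~4]{Aishima} is written there as $\Ra(\lim_{m\to\infty}Z)=\Ra(\bar Y)$, the limit being understood up to a change of orthonormal basis. We state it both in this form and in terms of projectors.

\begin{theorem}[{Strong consistency~\cite[Theorem~4]{Aishima}}]\label{thm:main}
Under Assumptions~\ref{as:E} and~\ref{as:T}, the following holds with probability one. For every choice of eigenvectors in~\eqref{eq:Z},
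\begin{align*}
\lim_{m\to\infty}ZZ^\top=\bar Z\bar Z^\top ,
\end{align*}
and there are orthogonal matrices $Q_m$ with $ZQ_m\to\bar Z$. In particular, $\Ra(\lim_{m\to\infty}ZQ_m)=\Ra(\bar Y)$.
\end{theorem}
\begin{proof}
The strong law, applied entrywise, gives $m^{-1}E_m^\top E_m\to\sigma^2I_p$ with probability one, and hence
\begin{align}\label{eq:noise}
\|E_mU\|^2=d\sigma^2m+o(m)\quad\text{uniformly in }U\in\mathcal{U}.
\end{align}
For $s>k$, let $H_s$ be the orthogonal projector onto $\Ra(\bar C_s)$. It is nonrandom and has rank at most $r$. Since $\mathbb{E}(E_sE_s^\top)=p\sigma^2I$, we have $\mathbb{E}\|H_sE_s\|^2=p\sigma^2\tr H_s\le pr\sigma^2$. Therefore the sum of $s^{-1}\|H_sE_s\|^2$ over the perfect squares $s>k$ has finite expectation. It is then finite with probability one, so that
\begin{align}\label{eq:cross}
\|H_sE_s\|^2=o(s)\quad\text{as $s\to\infty$ through the perfect squares}.
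\end{align}

Fix an outcome for which \eqref{eq:noise} and~\eqref{eq:cross} hold. Given $m$, put $s=\lfloor\sqrt m\rfloor^2$, so that $s/m\to1$. The matrix $Z$ is still computed from all $m$ rows. Deleting rows does not increase the norm, so \eqref{eq:min} and $\bar C_m\bar Z=0$ give
\begin{align}\label{eq:upper}
\|C_sZ\|^2\le\|C_mZ\|^2\le\|C_m\bar Z\|^2=\|E_m\bar Z\|^2 .
\end{align}
On the other hand, $H_s\bar C_s=\bar C_s$ and $2\langle M,N\rangle\ge-\frac12\|M\|^2-2\|N\|^2$ give
\begin{align}\label{eq:lower}
\|C_sZ\|^2=\|\bar C_sZ\|^2+2\langle\bar C_sZ,H_sE_sZ\rangle+\|E_sZ\|^2
\ge\tfrac12\|\bar C_sZ\|^2-2\|H_sE_s\|^2+\|E_sZ\|^2 .
\end{align}
Combining the two estimates, we obtain
\begin{align}\label{eq:key}
\tfrac12\|\bar C_sZ\|^2\le\|E_m\bar Z\|^2-\|E_sZ\|^2+2\|H_sE_s\|^2=d\sigma^2(m-s)+o(m)=o(s).
\end{align}
Lemma~\ref{lem:design}, at sample size $s$, now yields $ZZ^\top\to\bar Z\bar Z^\top$.

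The statement on bases is the standard reformulation of this limit (cf.~\cite{YWS2015}). Take an SVD $\bar Z^\top Z=O_1\,{\rm diag}(c_1,\ldots,c_d)\,O_2^\top$, where $0\le c_i\le1$, and put $Q_m=O_2O_1^\top$. Then
\[
\|ZQ_m-\bar Z\|^2=2\sum_i(1-c_i)\le2\sum_i(1-c_i^2)=\|ZZ^\top-\bar Z\bar Z^\top\|^2\to0 .\qedhere
\]
\end{proof}

This completes the proof of the main theorem. The rest of the section records its scope and its consequences.

\begin{remark}\label{rem:weaker}
Both assumptions can be weakened with no change in the proof of Theorem~\ref{thm:main}. Assumption~\ref{as:E} enters only through $m^{-1}E_m^\top E_m\to\sigma^2I_p$ and $\mathbb{E}(E_sE_s^\top)=p\sigma^2I$, so independence can be replaced by pairwise independence. Assumption~\ref{as:T} enters only through~\eqref{eq:design}. Since $\Nu(\bar T_m)=\Ra(\bar V)$ for large $m$, that inequality holds whenever the smallest positive eigenvalue of $\bar T_m$ stays bounded away from zero. Thus $\bar T_m$ need not converge or be bounded. For example, $k=0$ and $\bar A=[1,2,\ldots,m]^\top$ is allowed, although $m^{-1}G$ then diverges.
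\end{remark}

We next pass from subspaces to solutions. Split $U\in\mathcal{U}$ into its first $n$ rows $U_\up$ and its last $\ell$ rows $U_\low$, and put
\begin{align*}
\mathcal{X}(U)=\left\{X\in\R^{n\times\ell}\ \middle|\ \Ra\left(\begin{bmatrix}-X\\I_\ell\end{bmatrix}\right)\subset\Ra(U)\right\}
=\{-U_\up M\mid U_\low M=I_\ell\}.
\end{align*}
By~\eqref{eq:Y}, $\mathcal{X}(\bar Z)$ is the solution set of the model. Its estimator is $\mathcal{X}(Z)$. The next statement contains~\cite[Corollary~1]{Aishima}; a dagger denotes the Moore--Penrose inverse.

\begin{corollary}\label{cor:X}
Under Assumptions~\ref{as:E} and~\ref{as:T}, the following holds with probability one. For large $m$, the set $\mathcal{X}(Z)$ has the minimal norm element $X^*_{\rm ctls}=-Z_\up Z_\low^\dagger$ and equals $\{X^*_{\rm ctls}+N_mL\mid L\in\R^{n\times\ell}\}$ for an orthogonal projector $N_m$. Moreover, $X^*_{\rm ctls}\to X_{\min}$, and $N_m$ converges to the orthogonal projector onto $\Nu(\bar A)$.
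\end{corollary}
\begin{proof}
Let $U\in\mathcal{U}$ satisfy $\rank(U_\low)=\ell$, so that $U_\low^\dagger=U_\low^\top(U_\low U_\low^\top)^{-1}$. Put
\begin{align*}
K=I_d-U_\low^\dagger U_\low,\qquad X^*(U)=-U_\up U_\low^\dagger,\qquad N(U)=U_\up KU_\up^\top .
\end{align*}
The solutions of $U_\low M=I_\ell$ are $M=U_\low^\dagger+KL'$ with $L'$ arbitrary, and they satisfy
\begin{align*}
\|U_\up M\|^2=\|M\|^2-\ell=\|U_\low^\dagger\|^2+\|KL'\|^2-\ell .
\end{align*}
Hence $X^*(U)$ is the minimal norm element of $\mathcal{X}(U)$. Since $(U_\up K)^\top(U_\up K)=K$, the matrix $N(U)$ is the orthogonal projector onto $\Ra(U_\up K)$, and $\mathcal{X}(U)=\{X^*(U)+N(U)L\mid L\in\R^{n\times\ell}\}$.

The rank condition holds at $\bar Z$ by~\eqref{eq:Y}. So it holds near $\bar Z$, and $X^*$ and $N$ are continuous there. The condition and both maps are unchanged when $U$ is replaced by $UQ$ with $Q$ orthogonal. The claims now follow from $ZQ_m\to\bar Z$.
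\end{proof}

\begin{remark}
For completeness, we check that $\mathcal{X}(Z)$ is the solution set of~\eqref{eq:opt} for large $m$, with probability one. First, $\lambda_d<\lambda_{d+1}$ for large $m$. Otherwise, exchanging $v_d$ and $v_{d+1}$ would infinitely often give two choices of $ZZ^\top$ at distance $\sqrt2$, contrary to Theorem~\ref{thm:main}.

If $X$ and $\Delta=[\Delta A_2\ \ \Delta B_2]$ are feasible, the corrected $m\times p$ data matrix has rank $r$. Its null space therefore has a basis $U\in\mathcal{U}$, and $X\in\mathcal{X}(U)$. We have $\|\Delta\|\ge\|\Delta U\|=\|C_mU\|\ge\|C_mZ\|$, and by the gap, equality forces $\Ra(U)=\Ra(Z)$. Conversely, $\Delta=-C_mZZ^\top$ attains this bound. As $\lambda_{d+1}>0$, the corrected matrix then has null space $\Ra(Z)$ and rank $r$. For any $X\in\mathcal{X}(Z)$, its last $\ell$ columns are its first $n$ columns multiplied by $X$, so both constraints hold.
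\end{remark}

\subsection{Loss of rank in the asymptotic regime}
The same argument gives~\cite[Theorem~5]{Aishima}, in which the rank drops in the limit. Suppose that $\bar T_m\to\bar T$, where $\bar T$ has nullity $d_\infty>d$; in~\cite{Aishima} this nullity is written $n+\ell-r_\infty$. Let the columns of $\bar V_\infty$ be an orthonormal basis of $\Nu(\bar T)$, and put $\bar Z_\infty=P\bar V_\infty$. Define $V$, $Z$, and $\mathcal{U}$ with $d_\infty$ in place of $d$.

\begin{theorem}[{\cite[Theorem~5]{Aishima}}]
In this setting, $\Ra(\bar Y)\subset\Ra(\bar Z_\infty)$. Under Assumption~\ref{as:E}, $ZZ^\top\to\bar Z_\infty\bar Z_\infty^\top$ with probability one.
\end{theorem}
\begin{proof}
The inclusion follows from $\bar T\bar V=0$. Since $\|\bar C_m\bar Z_\infty\|^2=m\tr(\bar V_\infty^\top\bar T_m\bar V_\infty)=o(m)$, the triangle inequality and~\eqref{eq:noise} give $\|C_m\bar Z_\infty\|^2=\|E_m\bar Z_\infty\|^2+o(m)$. Use this in place of the equality in~\eqref{eq:upper}. Then \eqref{eq:lower} and~\eqref{eq:key} again give $\|\bar C_sZ\|^2=o(s)$, and so $\tr(V^\top\bar TV)\to0$. For some $\tau>0$, the matrix $\bar T-\tau(I-\bar V_\infty\bar V_\infty^\top)$ is positive semidefinite. Hence
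\[
\|ZZ^\top-\bar Z_\infty\bar Z_\infty^\top\|^2=2d_\infty-2\|\bar V_\infty^\top V\|^2\le2\tau^{-1}\tr(V^\top\bar TV)\to0 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Strong consistency of the subspace computed by the truncated SVD follows from the residual comparison~\eqref{eq:upper}, the ordinary strong law, and one expectation. The proof uses no strong law for weighted sums, no limit of the sample Gram matrix, and no perturbation or continuity theorem for eigenvalues or eigenvectors. It covers collinearity and error-free rows with errors of finite variance, and the consistency of the minimal norm solution and of the whole solution set follows from it. As Remark~\ref{rem:weaker} shows, it also allows pairwise independent errors and needs only a lower bound on the design.

\end{document}
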